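# The trade-off between cost and coverage in partial covering 0–1 integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial covering 0–1 integer program (PCIP), $k$ of $m$ covering constraints must be satisfied at minimum cost. In its joint version (JPCIP), each of the $m$ constraints is a block of boundedly many covering inequalities. We ask when a polynomial-time algorithm can satisfy $k/m^\beta$ blocks at $m^\alpha$ times the optimal cost. Up to polylogarithmic factors, this is possible if $\alpha>0$ and
$$a\alpha+(1+1/a)(\alpha+\beta)\ge1\quad\text{for every integer }a\ge1.$$
Under the randomized Exponential Time Hypothesis, it is impossible for JPCIP with large enough constant block size if one of these inequalities fails. The optimal trade-off is thus a polygon with infinitely many sides. Under the same hypothesis, our exponents are optimal for PCIP itself when $\beta\le\alpha$, and for partial set multi-cover with requirement 2 or 3. We also obtain an algorithm for the budgeted problem with bounded requirements.

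**keywords:** Approximation algorithms, Partial covering 0–1 integer program, Bicriteria approximation, Hardness of approximation.

## 1 Introduction

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. We study the problem
$$\text{JPCIP}\left|\begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}u_{ej}x_j+d_et_i\ge d_e,&\forall i\in M,\ \forall e\in E_i,\\ &\sum_{i\in M}t_i\le p,\\ &x_j,t_i\in\{0,1\},&\forall j\in N,\ \forall i\in M,\end{array}\right.\tag{1}$$
with $c_j,u_{ej}\ge0$ and $d_e>0$. The inequalities indexed by $E_i$ form *block* $i$, and $k=m-p$ blocks must be satisfied. This is a chance-constrained covering program with $m$ equally likely scenarios.

When every block is a single inequality, (1) is the PCIP of Takazawa, Mizuno and Kitahara [19]. If in addition $u_{ej}\in\{0,1\}$ and every $d_e$ is an integer, it is the partial set multi-cover problem (PSMCP). An instance has *requirement at most $r$* if all $u_{ej}$ and $d_e$ are integers and $\sum_{e\in E_i}d_e\le r$ for every $i$. We write $r=\infty$ for arbitrary data.

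A *$(\mu,\gamma)$-approximation algorithm* finds, in polynomial time, a 0–1 vector of cost at most $\mu\cdot OPT$ that satisfies at least $k/\gamma$ blocks. The case $\gamma=1$ is ordinary approximation. The case $\mu=1$ corresponds to the *budgeted problem*, in which the number of satisfied blocks is maximized under a bound on the cost.

Takazawa et al. [19] obtain the ratio $\max\{f,p+1\}$ for PCIP, where $f$ bounds the number of variables in an inequality. They ask whether the dependence on $p$ can be removed. Ran et al. [14] give a barrier through a reduction from densest $k$-subgraph. Later work on PSMCP therefore allows a ratio polynomial in $m$ [15] or a loss of coverage [15, 18]. Table 1 lists these results. The budgeted problem arises in publish/subscribe systems [17].

Table 1: Guarantees for special cases of JPCIP

| Problems | Restrictions | Guarantees (cost, coverage) |
|---|---|---|
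| JPCIP | bounded block size | $(O(m^\alpha),\tilde O(m^\beta))$ under (2), $\alpha>0$ (this paper) |
| PCIP | one inequality per block | $(\max\{f,p+1\},1)$ [19] |
| PSMCP | also $u_{ej}\in\{0,1\}$ | $(\tilde O(\sqrt m),1)$ [15] |
| PSMCP | also $k=\Omega(m)$ | $(\tilde O(1),1+\varepsilon)$ [15] |
| Minimum $k$-union | unit costs, $d_e=\sum_ju_{ej}$ | $(O(m^{1/4+\varepsilon}),1)$ [4] |

### Contribution

For $0\le a<r$ let $\lambda_a=\sum_{h=0}^{a}\frac r{r-h}$, so that $\lambda_a=a+1$ when $r=\infty$. Our results concern the conditions
$$\varphi_a(\alpha,\beta):=\lambda_{a-1}\alpha+\frac{\lambda_a}{a}(\alpha+\beta)\ge1\qquad(a\text{ an integer},\ 1\le a<r).\tag{2}$$
All lower bounds assume the randomized Exponential Time Hypothesis (rETH): no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$.

1. If (2) holds, with $\alpha>0$ when $r=\infty$, there is an $(O(m^\alpha),\tilde O(m^\beta))$-approximation algorithm (Theorem 1).
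2. For $r=\infty$, condition (2) is also necessary for JPCIP once the constant block size is large enough (Theorem 3). The vertices of the optimal trade-off are
$$\left(\tfrac13,0\right),\ \left(\tfrac15,\tfrac15\right),\ \left(\tfrac1{11},\tfrac5{11}\right),\ \dots,\ \left(\tfrac1{a^2+3a+1},\tfrac{a^2+a-1}{a^2+3a+1}\right),\ \dots$$
3. For each fixed $r\ge2$, the inequality with $a=1$ is necessary already for PSMCP (Theorem 2). It implies the other inequalities when $r\le3$, and when $r=\infty$ and $\beta\le\alpha$. This determines the trade-off for PSMCP and PCIP in those ranges.
4. For fixed $r$, the budgeted problem has ratio $\tilde O(m^{\theta(r)})$, where $\theta(r)=\max_{1\le a<r}a/\lambda_a$. The values $\theta(2)=1/3$ and $\theta(3)=2/5$ are optimal even for PSMCP. For JPCIP the optimal exponent is $1-\Theta(1/\sqrt r)$ (Corollaries 1 and 2).

Our lower bounds for $a\ge2$ use blocks with several inequalities. In all the hard instances, $n$ and $f$ may be superpolynomial in $m$.

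The algorithm uses the knapsack cover inequalities of Carr et al. [3], rounded in the manner of Kolliopoulos and Young [13]. Removing variables of high degree and then searching the neighborhood of a guessed variable is an idea of Chlamtáč et al. [4, 5].

The closest earlier lower bound is that of Dinur and Manurangsi [7] for 2-CSPs. From them we take subexponential label sets and the use of short paths to force consistency, and from Raz and Safra [16] the near-transitivity of consistency. The encoding in Section 4 uses standard tools [2, 10]. The sides $a\ge2$ of the polygon come from combining these with the share conversion of Cramer, Damgård and Ishai [6].

### Assumption and Notation

We assume that

- the data are rational, (1) is feasible and $k\ge1$,
- every block has at most $\ell$ inequalities,
- $\ell$, $r\ge2$ and $\alpha,\beta\ge0$ are constants.

The notation $\tilde O$ hides powers of $\log m$. We identify 0–1 vectors with sets $S\subseteq N$ of columns and write $c(S)=\sum_{j\in S}c_j$. If $S$ satisfies a block of requirement at most $r$, then so does a subset of $S$ of size at most $r$. The *residual instance* for $W\subseteq N$ is obtained by fixing the columns of $W$ to 1 and deleting the inequalities that become satisfied.

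## 2 Main algorithm

We proceed in three steps.

1. We state the guarantee of a subalgorithm, which is proved in Section 3.
2. We use it either to satisfy some blocks cheaply or to pass to a smaller set of blocks.
3. We show that (2) prevents the second outcome from continuing.

**Lemma 1.** *There is a constant $C=C(\ell)$ with the following property. Given a nonempty set $T$ of blocks and $\sigma,\kappa>0$, the subalgorithm finds in polynomial time a set $T'\subseteq T$ with $|T'|\ge|T|/8$ and one of the following.*

*(A) Sets $S$ and $S_i$ $(i\in T')$ such that $S\cup S_i$ satisfies block $i$, $c(S)\le C\kappa|T|/\sigma$ and $c(S_i)\le C\kappa$.*

*(B) Numbers $w_{ij}\ge0$ $(i\in T',\ j\in N)$ such that*
$$w_{ij}\le c_j/\kappa,\qquad\sum_{i\in T'}w_{ij}\le\sigma c_j/\kappa,\qquad\sum_{j\in S}w_{ij}\ge1\ \text{ whenever }S\text{ satisfies block }i.$$
*Moreover, $w_{ij}=0$ unless column $j$ has a positive coefficient in block $i$.*

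Suppose that a set $S^*$ with $c(S^*)\le\tau$ satisfies $k$ blocks, where $\tau>0$ is known. Delete the columns that cost more than $\tau$. For a large constant $C_0$ put
$$V=\frac{k}{m^\beta(\log m)^{C_0}},\qquad s=\frac V{m^\alpha},\qquad\kappa=\frac\tau s.$$
Our goal is to satisfy $V$ blocks at cost $O(\kappa V)=O(m^\alpha\tau)$.

Apply Lemma 1 to a single block with parameters $1$ and $2\tau$. If $S^*$ satisfies the block, (B) is impossible, so we can satisfy it at cost $O(\tau)$. Doing this for $\lceil V\rceil$ blocks achieves the goal when $s\le1$, and doing it for $k$ blocks handles bounded $m$. We therefore assume that $s>1$ and that $m$ is large.

We buy sets one at a time and delete the blocks they satisfy. For a suitable constant $C_1$, call a set *good* if it satisfies $g\ge1$ remaining blocks and costs at most $C_1\kappa\min\{g,V\}$. Until the goal is reached, $S^*$ satisfies at least $k/2$ remaining blocks.

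Let $\Lambda=\lceil8\ln m\rceil+1$ and $m_0=m$, and define
$$k_h=\frac k{2(4s)^h},\qquad\sigma_h=\max\left\{1,(m_h/V)^{1-1/(r-h)}\right\},\qquad m_{h+1}=\lceil\Lambda\sigma_h\rceil.$$
A *node of depth $h$* is a pair $(W,T)$, where $W$ is a set of $h$ columns and $T$ is a set of at most $m_h$ remaining blocks. Each block of $T$ must have requirement at most $r-h$ in the residual instance for $W$. The node is *promising* if $W\subseteq S^*$ and $S^*$ satisfies at least $k_h$ blocks of $T$.

**Lemma 2.** *Given a node of depth $h<r$ with $k_h\ge s$, we can compute in polynomial time either a set, or a list of nodes of depth $h+1$. If the given node is promising, then the set is good or the list contains a promising node.*

*Proof.* Work in the residual instance for $W$. While $|T|\ge k_h/2$, apply Lemma 1 to $T,\sigma_h,\kappa$. After outcome (B), remove $T'$ from $T$ and continue. There are at most $\Lambda$ rounds.

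Suppose that (A) occurs, and put $\eta=(|T|/V)^{1/(r-h)}$ for the current $T$. Then
$$c(S)\le C\kappa\min\{|T|,V\eta\},\qquad c(W)\le\kappa s\le\kappa\min\{2|T|,V\}.$$
If $\eta<3$, take $W$, $S$, and the sets $S_i$ for $\min\{|T'|,\lceil V\rceil\}$ blocks of $T'$. Their union is good.

If $\eta\ge3$, then $r$ is finite. Put $r'=r-h$ and $z=\lfloor\eta/3\rfloor\ge\eta/6$. Split $S$ greedily into $r'z$ parts, each of cost at most $c(S)/(r'z)+\tau$. Every block $i\in T'$ is satisfied by $S_i$ together with some $r'$ parts. There are $\binom{r'z}{r'}\le(3z)^{r'}\le|T|/V$ choices of parts, so one choice serves at least $V/8$ blocks. It costs at most $c(S)/z+r\tau=O(\kappa V)$. Adding $W$ and the sets $S_i$ for $\lceil V/8\rceil$ of these blocks gives a good set.

Suppose now that (A) never occurs. Let $R$ be the set of removed blocks that $S^*$ satisfies. Then $|R|\ge k_h/2$, so $\sum_{j\in S^*\setminus W}\sum_{i\in R}w_{ij}\ge k_h/2$. Hence some $j\in S^*\setminus W$ has $c_j>0$ and $\sum_{i\in R}w_{ij}\ge k_hc_j/(2\tau)$. The numbers $\omega_i=\kappa w_{ij}/c_j$ satisfy
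$$0\le\omega_i\le1,\qquad\sum_i\omega_i\le m_{h+1},\qquad\sum_{i\in R}\omega_i\ge2k_{h+1}.$$

Sort the blocks with $\omega_i>0$ by decreasing $\omega_i$, and cut the list into consecutive groups of size $m_{h+1}$, the last possibly smaller. The maximum of each group after the first is at most the average of the preceding group. The maxima therefore sum to at most 2, and some group $T''$ contains at least $k_{h+1}$ blocks of $R$. Column $j$ lowers the residual requirement of every block of $T''$, so $(W\cup\{j\},T'')$ is promising. We output the nodes obtained from all columns of positive cost and all groups. □

**The main algorithm**

**Input:** An instance of (1) and a bound $\tau$.

**Step 0:** Set $a^*=r$ if $r$ is finite, and $a^*=\lfloor2/\alpha\rfloor+1$ otherwise.

**Step 1:** Start from the node with $W=\emptyset$ and all remaining blocks. Apply Lemma 2 recursively to all nodes of depth $h<a^*$ with $k_h\ge s$.

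**Step 2:** Among the sets found, buy one that minimizes its cost divided by $\min\{g,V\}$, and delete the $g$ blocks it satisfies. If there is no such set, report failure. Stop if at least $V$ blocks have been deleted, and otherwise return to Step 1.

**Theorem 1.** *Suppose that (2) holds, and that $\alpha>0$ if $r=\infty$. Then JPCIP with bounded block size and requirement at most $r$ has a deterministic $(O(m^\alpha),\tilde O(m^\beta))$-approximation algorithm. If $\beta=0$, it also has an $(\tilde O(m^\alpha),1)$-approximation algorithm.*

*Proof.* The search has constant depth, so it takes polynomial time. Suppose that Step 1 finds no good set. Let $a$ be the least index with $k_a<8s\Lambda$. Then $a\ge1$, and $k_h\ge2\Lambda$ for $h\le a$.

The root is promising. For $h<\min\{a,a^*\}$, Lemma 2 inductively gives a promising node of depth $h+1$. Thus $m_{h+1}\ge k_{h+1}\ge2\Lambda$, so $\sigma_h>1$ and
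$$m_{h+1}\le2\Lambda(m_h/V)^{1-1/(r-h)}.\tag{3}$$
This forces $h+1<a^*$. Indeed, $\sigma_{r-1}=1$ for finite $r$, while for $r=\infty$ inequality (3) gives $m_{h+1}\le m_hm^{-\alpha/2}$. Hence $a<a^*$.

Take logarithms in (3), multiply by $r/(r-h-1)$, and sum over $h<a$. We obtain
$$\log m\ge\lambda_{a-1}\log V+\frac r{r-a}\log k_a-O(\log\Lambda).$$
Put $z=\log(4s)$ and
$$Z=\log\frac{k_0}{8s\Lambda}=(\alpha+\beta)\log m+C_0\log\log m-\log(16\Lambda).$$
Then $\log(k_a/(2\Lambda))=Z-(a-1)z$ lies in $[0,z)$, and
$$\log m\ge\lambda_{a-1}(\alpha\log m+z)+\frac r{r-a}\bigl(Z-(a-1)z\bigr)-O(\log\Lambda).$$

The right side is affine in $z$. If $a\ge2$, then $z$ lies between $Z/a$ and $Z/(a-1)$. If $a=1$, then $z\ge Z$ and the right side is increasing. Evaluating at the endpoints shows that, for some $a'\in\{a-1,a\}$ with $a'\ge1$,
$$\log m\ge\lambda_{a'-1}\alpha\log m+\frac{\lambda_{a'}}{a'}Z-O(\log\Lambda)\ge\varphi_{a'}\log m+C_0\log\log m-O(\log\Lambda).$$
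The hidden constant does not depend on $C_0$, so this contradicts (2) when $C_0$ is large.

Every set bought is therefore good, and the total cost is at most $2C_1\kappa V$. After testing whether $OPT=0$, we try a doubling sequence of values of $\tau$ and keep the cheapest result. If $\beta=0$, repeating the algorithm $\tilde O(1)$ times on the blocks still needed satisfies $k$ blocks. □

**Corollary 1.** *For fixed finite $r$, the budgeted problem with requirement at most $r$ has an $\tilde O(m^{\theta(r)})$-approximation algorithm that respects the budget. Moreover, $\theta(r)\le1/(1+\sqrt{2/r})$.*

*Proof.* Let $S^*$ be optimal for the budget $\tau$, and let $R$ be the set of blocks it satisfies. For each of them fix a satisfying subset of $S^*$ of size at most $r$, called its witness.

Start with $W=\emptyset$ and write $\tau'=\tau-c(W)$. Call a column outside $W$ expensive if it costs more than $\tau'/(2r)$. At most $2r$ columns of $S^*$ are expensive. If at least half of the witnesses in $R$ contain an expensive column, add the most frequent one to $W$, keep only the blocks whose witnesses contain it, and repeat. Otherwise keep the blocks whose witnesses contain none, and stop. There are at most $r$ additions, so a constant fraction of $R$ survives.

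Guess $W$ and the final $|R|$, and delete the expensive columns. If $\tau'=0$, take all remaining columns. Otherwise run the main algorithm on the residual instance with bound $\tau'$ and $(\alpha,\beta)=(0,\theta(r))$. Its output costs $O(\tau')$, so it splits into $O(1)$ parts of cost at most $\tau'/r$. The best $r$ parts retain a constant fraction of the satisfied blocks.

The last claim follows from $\lambda_a/a\ge1+1/a+a/(2r)$. □

## 3 Subalgorithm

For $A\subseteq N$ let $d_e(A)=d_e-\sum_{j\in A}u_{ej}$. When $d_e(A)>0$, put $\bar u_{ej}(A)=\min\{1,u_{ej}/d_e(A)\}$ for $j\notin A$, and $\bar u_{ej}(A)=0$ for $j\in A$. Every set $S$ that satisfies inequality $e$ has
$$\sum_{j\in S}\bar u_{ej}(A)\ge1,\tag{4}$$
since either one term equals 1 or no term is truncated.

We use shared variables $x_j$ and private variables $v_{ij}$ in the following linear program:
$$\begin{array}{lll}\min&\dfrac\sigma\kappa\sum_jc_jx_j+\dfrac1\kappa\sum_{i,j}c_jv_{ij}+8\sum_it_i\\ \text{s.t.}&\sum_j\bar u_{ej}(A)(x_j+v_{ij})+t_i\ge1,&\forall i\in T,\ \forall e\in E_i,\ \forall A:d_e(A)>0,\\ &x,v,t\ge0.\end{array}\tag{5}$$
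Let $L=160\ell$ and $A_i=\{j:L\max\{x_j,v_{ij}\}\ge1\}$. Rounding $\kappa$ up and $\sigma$ down to rationals changes only the constant $C$.

**The subalgorithm**

**Input:** $T$, $\sigma$ and $\kappa$.

**Step 1:** Run the ellipsoid method on (5) with the objective bounded by $2|T|$. At each trial point, check this bound, nonnegativity, and the constraints with $A=A_i$. If none is violated, go to Step 2. Otherwise the method produces a subsystem of polynomial size whose optimal value exceeds $2|T|$; go to Step 3.

**Step 2:** Take a prime $P\in(n,2n]$ and pairwise independent variables $\xi_j$, uniform on $\{1/P,\dots,P/P\}$, from a sample space of size $P^2$. Set $S=\{j:\xi_j\le Lx_j\}$ and $S_i=\{j:\xi_j\le Lv_{ij}\}$. Search the sample space for outcome (A).

**Step 3:** Compute an optimal dual solution $(y_{ieA})$ of the subsystem. Set $Y_i=\sum_{e,A}y_{ieA}$. Output $T'=\{i:Y_i\ge1\}$ and $w_{ij}=\sum_{e,A}\bar u_{ej}(A)y_{ieA}$.

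*Proof of Lemma 1.* In Step 3 we have $Y_i\le8$ and $\sum_iY_i>2|T|$, so $|T'|\ge|T|/8$. The other dual constraints give the upper bounds in (B), and (4) gives the lower bound.

In Step 2, at least half of the blocks have $t_i\le1/2$. Fix such a block and $e\in E_i$. We always have $A_i\subseteq S\cup S_i$, so assume $d_e(A_i)>0$. Inequality $e$ holds if $X=\sum_{j\in S\cup S_i}\bar u_{ej}(A_i)$ is at least 1.

A column $j\notin A_i$ belongs to $S\cup S_i$ with probability at least $L(x_j+v_{ij})/2-1/n$. Hence $\mathbb EX\ge40\ell-1$, and also $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\Pr[X<1]\le1/(32\ell)$. So, with probability at least $3/4$, at most $|T|/8$ of these blocks fail.

With probability at least $1/2$ we also have
$$\sigma c(S)+\sum_ic(S_i)\le4L\kappa|T|.$$
Take a sample point with both properties. At most $|T|/8$ blocks have $c(S_i)>32L\kappa$. At least $|T|/4$ blocks remain, and they give (A). □

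## 4 An encoding of 3-coloring

Under rETH, 3-colorability of graphs with $\nu$ vertices and maximum degree 4 cannot be decided in randomized time $2^{o(\nu)}$ [9, 11]. Let $G$ be such a graph, with $\nu$ large.

Fix constants $r\ge2$, $\varepsilon\in(0,1)$, $\delta\in[0,1)$, $L\ge3/\varepsilon$ and $D\ge r+3$. Choose a prime $b\in[\nu^L,2\nu^L]$, put $B=rb$, and choose a prime $q\in[B^{2D},2B^{2D}]$.

A *test* is an element of $\{1,\dots,r\}\times\mathbb Z_b$, and its first coordinate is its *slot*. For each test $v$, let $H_v$ be the zero set of an independent, uniformly random affine function on $\mathbb F_q^D$. Write $H_U=\bigcap_{v\in U}H_v$.

A *label* $y$ will consist of a test $v(y)$ and a function on $H_{v(y)}$. Two labels are *consistent* if they agree wherever both are defined.

**Lemma 3.** *In randomized time $2^{o(\nu)}$ we can construct a set of labels with the following properties, with probability $1-o(1)$.*

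*(a) If $G$ is 3-colorable, there are $B$ labels, one for each test, that are restrictions of one function on $\mathbb F_q^D$.*

*(b) Let $|U|\le3$ and $v(y),v(y')\in U$, and suppose that $y,y'$ do not agree on $H_U$. Among the sets $V$ of at most $D-3$ tests outside $U$ for which $y,y'$ agree on $H_{U\cup V}$, no $\nu$ are pairwise disjoint.*

*(c) If $G$ is not 3-colorable, no $\nu$ labels are pairwise consistent.*

*(d) Let $Y$ be a set of labels that uses at least $\nu$ tests, none equal to $v$. If all $y,y'\in Y$ agree on $H_{\{v(y),v(y'),v\}}$, then some label with test $v$ is consistent with every label of $Y$.*

*Proof.* **Construction.** Let $h=\lfloor\nu^{1/(5D)}\rfloor$, $I=\{0,\dots,h-1\}^D$, $K=h^D$ and $d=6Dh$. Orient the edges, and assign the vertices at random to groups indexed by $I$. With probability $1-O(K^4/\nu)$, every group has at most $2\nu/K$ vertices and every ordered pair of groups has at most $3\nu/K^2$ edges. This follows from Chebyshev's inequality, since each variance is at most seven times the mean.

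An edge with end colors $z,z'$ is properly colored from $\{0,1,2\}$ exactly when
$$z(z-1)(z-2)=z'(z'-1)(z'-2)=((z-z')^2-1)((z-z')^2-4)=0.$$
List the equations for the groups $g,g'$ as $\psi_{g,g',\iota}=0$ with $\iota\le9\nu/K^2$, padding with zeros. Let $\mathcal L_g$ be the Lagrange polynomials of $I$.

Let $A$ be the polynomial map of individual degree less than $h$ whose value at $g\in I$ lists the colors of group $g$. For a proper coloring, the polynomial
$$\Psi_\iota(\xi,\xi')=\sum_{g,g'}\mathcal L_g(\xi)\mathcal L_{g'}(\xi')\,\psi_{g,g',\iota}(A(\xi),A(\xi'))$$
has degree at most $d$ and vanishes on $I\times I$. Division by the polynomials $\prod_{z=0}^{h-1}(\zeta_l-z)$, where $\zeta=(\xi,\xi')$, gives an identity [1]
$$\Psi_\iota(\xi,\xi')-\sum_{l=1}^{2D}\ \prod_{z=0}^{h-1}(\zeta_l-z)\sum_{|\mu|\le d}A_{\iota l\mu}(\xi)\,\xi'^{\mu}=0,\tag{6}$$
with $\deg A_{\iota l\mu}\le d$.

The tuple $P=(A,(A_{\iota l\mu}))$ has $O(\nu/K)$ coordinates. For any tuple of this shape and degree at most $d$, the left side of (6) has degree at most $5d$ and depends only on $\xi,\xi',P(\xi),P(\xi')$. Call $P$ *valid on $H$* if (6) holds on $H\times H$ for all $\iota$. A tuple valid on $\mathbb F_q^D$ exists if and only if $G$ is 3-colorable.

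The labels with test $v$ are the restrictions to $H_v$ of the tuples valid on $H_v$. A restriction has $O(\nu/K)(d+1)^{D-1}=O(\nu/h)$ coefficients. We can thus enumerate the labels in time $2^{O(\nu\log\nu/h)}$, and (a) holds.

**General position.** With probability $1-O(B^D/q)$, any $D$ of the affine functions have independent linear parts. We consider failures within this event.

Fix $U$, its hyperplanes, and a polynomial of degree at most $d$ that is nonzero on $H_U$. Given the linear parts for $V$, the flat $H_{U\cup V}$ is a uniform member of a partition of $H_U$ into equal parts. By the Schwartz–Zippel lemma, the polynomial vanishes on it with probability at most $d/q$.

Next let $|U|\le1$ and $D'=\dim H_U$. Fix a polynomial $R$ of degree at most $5d$ that is nonzero on $H_U\times H_U$. It has at most $5dq^{2D'-1}$ zeros there. Exactly $q^{D'-1}$ of the $q^{D'+1}$ affine functions on $H_U$ vanish at two given points, and a hyperplane of $H_U$ has at least $q^{2D'-2}/2$ ordered pairs of distinct points. So $R$ vanishes on $H_{U\cup\{v\}}\times H_{U\cup\{v\}}$ with probability at most $10d/q$.

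Both probabilities are at most $B/q$, and disjoint sets of tests are independent. There are $q^{O(K^2)}=q^{o(\nu)}$ polynomials. The probability that one of them vanishes in either sense for $\nu$ disjoint sets is thus at most $q^{o(\nu)}(B^D/q)^\nu=o(1)$. This proves (b). It also shows that, for $|U|\le1$, a tuple valid on $H_{U\cup\{v\}}$ for $\nu$ tests $v\notin U$ is valid on $H_U$.

**Gluing.** Polynomials of degree at most $d$ on hyperplanes in general position that agree pairwise extend to one polynomial of degree at most $d$. To see this, suppose that $F$ extends the first $j$ of them. On the next hyperplane, the discrepancy vanishes on $j$ distinct hyperplane sections, so it is divisible by the product of their equations. Extend the quotient and add this multiple to $F$.

Apply this in $H_\emptyset=\mathbb F_q^D$ for (c), and in $H_v$ for (d). The glued tuple is valid by the preceding paragraph. □

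In (b), let $Z_U(y,y')$ be the union of a maximal disjoint family of the sets $V$, chosen symmetrically in $y,y'$. It has at most $D\nu$ tests, avoids $U$, and meets every such $V$. We write $Z(y,y')$ when $U=\{v(y),v(y')\}$. We will also use the following consequence of (b):

(∗) *Two labels are consistent if the labels consistent with both use at least $\nu+2$ tests.*

The labels are the columns of our instances, each with cost 1. A set of labels is *small* if it has at most $rb^{1+\delta}$ elements, and hence at most $b^2$.

**Lemma 4.** *Suppose that a random block can be sampled in time $2^{o(\nu)}$, and that $p_1\ge p_0\ge b^{-O(1)}$ have the following properties.*

- *If $G$ is 3-colorable, the labels of Lemma 3(a) satisfy the block with probability at least $p_1$.*
- *Otherwise every small set satisfies it with probability at most $p_0$.*

*Then, under rETH, no polynomial-time algorithm achieves $(b^\delta,\,p_1/(12p_0))$ on instances with $m=\lceil b^{1+\delta+\varepsilon}/p_0\rceil$ such blocks. Nor does any achieve the ratio $p_1/(12p_0)$ for the budgeted problem.*

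*Proof.* Sample $m$ blocks and let $k=\lceil mp_1/2\rceil$. In the first case, $rb$ labels satisfy $k$ blocks with probability $1-o(1)$. Either algorithm, the second with budget $rb$, then finds a small set that satisfies at least $6mp_0$ blocks.

In the second case, a fixed small set does so with probability at most $2^{-6mp_0}$ by the Chernoff bound. There are at most $2^{\nu rb^{1+\delta}}\le2^{mp_0}$ small sets, so with probability $1-o(1)$ none does. Checking the output therefore decides 3-colorability in time $2^{o(\nu)}$. □

## 5 The first side of the trade-off

A *line* is a set of tests $\{(g,z+gz'):1\le g\le r\}$ with $z,z'\in\mathbb Z_b$. There are $b^2$ lines, each test lies on $b$ of them, and two lines share at most one test. For each line $\pi$ containing $v(y)$, the label $y$ has the *trace* $(\pi,y|_{H_\pi})$.

Set $\Delta=\lceil b^\varepsilon\rceil\ge\nu^3$, $J=\lceil200/\varepsilon\rceil$ and $D=r2^J+3$.

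**Lemma 5.** *If $G$ is not 3-colorable and $X$ is small, then at most $2\Delta|X|$ traces belong to two or more labels of $X$.*

*Proof.* Suppose otherwise. For each such trace, join two of its labels by an edge marked with its line. The edges at a label have distinct lines. Keep either the edges whose ends have equal tests or those whose ends have different tests, whichever are more numerous. Then pass to a subgraph of minimum degree at least $\Delta$.

Let $y_0,y_1,\dots$ be the stationary random walk on this multigraph, and let $\pi_i$ be the line of step $i$. Let $h_i$ be the entropy of $y_i$ given $y_0$, in bits. As in [12], the Markov property gives the mutual information
$$I(\pi_i;y_t\mid y_0,y_{i-1})=h_{t-i+1}-h_{t-i}\qquad(1\le i\le t).\tag{7}$$
Since $0\le h_i\le2\log b$, some $t\in\{2,4,\dots,2^J\}$ has $h_t-h_{t/2}\le0.01\log\Delta$.

Put $Z=Z(y_0,y_t)$ if the ends are inconsistent, and $Z=\emptyset$ otherwise. The ends agree on $H_{\pi_1\cup\dots\cup\pi_t}$. So, if they are inconsistent, some $\pi_i$ meets $Z$. For the first such $i$, the event
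$$\mathcal E_i:\quad\pi_i\setminus\{v(y_{i-1})\}\text{ meets }Z$$
occurs. By reversibility, the ends are inconsistent with probability at most $2\sum_{i\le t/2}\Pr[\mathcal E_i]$.

If $\pi_i$ and $y_t$ were independent given $(y_0,y_{i-1})$, then $\mathcal E_i$ would have probability at most $D\nu/\Delta\le\Delta^{-1/2}$. By the data-processing inequality for relative entropy, (7) is therefore at least $\frac12\Pr[\mathcal E_i]\log\Delta-1$. Summing over $i\le t/2$ bounds the probability of inconsistency by $0.04+o(1)$.

Given $y_{t/2}$, the two ends are independent and identically distributed. Hence the distribution $\mu$ of the walk after $t/2$ steps from some fixed label has the following property: two independent samples are consistent with probability at least $0.95$.

If we kept the edges with equal tests, consistent samples are equal. By Lemma 3(b), fewer than $\nu$ edges join any two labels. Every atom of $\mu$ is then at most $\nu/\Delta$, a contradiction.

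Otherwise each test has $\mu$-measure at most $1/\Delta$. Call a label popular if it is consistent with a set of measure at least $2/3$. Popular labels have measure at least $0.85$, so there are more than $\nu$ of them. The labels consistent with two given popular labels use at least $\Delta/3$ tests. By (∗), the popular labels are pairwise consistent, contradicting Lemma 3(c). □

**Theorem 2.** *Assume rETH. Let $r\ge2$ be fixed, and let $\alpha+\frac{2r-1}{r-1}(\alpha+\beta)<1$. Then PSMCP with unit costs and all $d_e=r$ has no $(m^\alpha,m^\beta)$-approximation algorithm.*

*Proof.* Let $Q=\lceil b^{\delta+1/(r-1)}\rceil$. Select every trace independently with probability $1/(Qb^2)$. The random block is the inequality that asks for $r$ labels having a selected trace.

The labels of Lemma 3(a) have $b^2$ traces, each common to $r$ of them. So we may take $p_1=1/(2Q)$.

If a small set $X$ satisfies the block, then either a trace common to two of its labels is selected, or $r$ different traces of its labels are. When $G$ is not 3-colorable, Lemma 5 bounds the probability by
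$$\frac{2\Delta|X|}{Qb^2}+\left(\frac{|X|}{Qb}\right)^r.$$
We may thus take $p_0=\Theta(b^{\varepsilon-r/(r-1)})$. In Lemma 4 this gives $m=O(b^{\delta+\lambda_1})$ and $p_1/p_0=\Omega(b^{1-\delta-\varepsilon})$.

Increase $\alpha$ and $\beta$ slightly so that both are positive, and put $\delta=\alpha/(\alpha+\beta)$. Then $m^\alpha=O(b^{\delta\varphi_1})$ and $m^\beta=O(b^{(1-\delta)\varphi_1})$. Since $\varphi_1<1$, Lemma 4 applies when $\varepsilon$ is small. □

**Corollary 2.** *Assume rETH. For fixed $r\ge2$, budgeted PSMCP with requirement $r$ has no ratio $m^\beta$ with $\beta<\frac{r-1}{2r-1}$. For budgeted JPCIP with requirement at most $r$, the optimal exponent is $1-\Theta(1/\sqrt r)$ as $r\to\infty$.*

*Proof.* Take $\delta=0$ in the preceding construction, with requirement $r'$. Form a block from $a$ independent inequalities, which replaces $p_0,p_1$ by their $a$-th powers. Lemma 4 then excludes every exponent below $a/(1+ar'/(r'-1))$. For the first claim, use $a=1$ and $r'=r$. For the second, use $a=r'=\lfloor\sqrt r\rfloor$ and Corollary 1. □

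## 6 The remaining sides

Fix an integer $a\ge2$ and $0<\delta<1/(a-1)$. Take $\varepsilon$ with $\delta+3\varepsilon\le1$, and take $L\ge(2a+2)/\varepsilon$. Put $n_1=6a+8$ and $n_2=\lceil(3a+2n_1)/\varepsilon\rceil$. Let $t$ be a sufficiently large constant depending on $a$ and $n_2$. Set $r=2^{n_2}t$ and $D=r+3$. Choose a prime $Q\in[b^{\delta+\varepsilon},2b^{\delta+\varepsilon}]$.

**The random block.** Choose a uniform test $v_g$ in each slot $g$, and let $\pi=\{v_1,\dots,v_r\}$. A label is *present* if its test lies in $\pi$. For a set $E$ of $a-1$ slots, write $H^E=\bigcap_{g\notin E}H_{v_g}$.

For each $E$ and each function $\theta$ on $H^E$ that is the restriction of a label, choose an independent uniform value $\rho(E,\theta)\in\mathbb F_Q$. The *share* of a present label $y$ in slot $g$ is
$$\operatorname{sh}(y)=\sum_{E\not\ni g}\rho\bigl(E,y|_{H^E}\bigr)\prod_{g'\in E}(g-g').$$
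The block has $r$ inequalities. The $g$-th asks for one label with test $v_g$ and share zero.

Given $\pi$, the shares are linear forms in the values $\rho$. We need two facts about them.

**(S1)** The shares of $a$ present labels in distinct slots are linearly independent. Indeed, for one of these labels $y$, let $E$ be the slots of the others. Then $\rho(E,y|_{H^E})$ occurs only in $\operatorname{sh}(y)$.

**(S2)** Call a set of present labels *coherent* if, for every $E$, its members in slots outside $E$ have a common restriction $\theta_E$ to $H^E$. Their shares are then the values, at their slots, of the polynomial
$$\sum_E\rho(E,\theta_E)\prod_{g'\in E}(\zeta-g'),$$
which has degree less than $a$ in $\zeta$.

By (S2), the labels of Lemma 3(a) satisfy the block with probability at least $p_1=Q^{-a}$.

Suppose from now on that $G$ is not 3-colorable, and fix a small set $X$. Put $s=\lceil b^{1-\varepsilon}\rceil$. A set of $a$ labels in distinct slots is *rich* if $X$ contains $s$ labels with distinct tests, each consistent with all $a$ of them. The members of a rich set need not lie in $X$.

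**Lemma 6.** *There are at most $2\nu^a|X|/s=O(b^{\delta+2\varepsilon})$ rich sets.*

*Proof.* Otherwise take $z=\lfloor2\nu^a|X|/s\rfloor+1$ rich sets, and fix $s$ witnesses in $X$ for each. By the choice of parameters, $z(\nu+2)\le s/2$.

Call two rich sets close if they have at least $\nu+2$ common witnesses. For each rich set, discard the witnesses that it has in common with a set not close to it. At least $s/2$ witnesses remain.

The rich sets that retain a given label as a witness are pairwise close. By (∗), all their members are pairwise consistent. By Lemma 3(c) there are fewer than $\nu$ members in all, and hence at most $\nu^a$ such sets. Therefore $zs/2\le\nu^a|X|$, a contradiction. □

**Lemma 7.** *The set $X$ satisfies the random block with probability at most $p_0=b^{\delta+3\varepsilon}(bQ)^{-a}$.*

*Proof.* We need two definitions.

For inconsistent labels $y,y'$, let $Z^*(y,y')$ be the union of $Z(y,y')$ and the sets $Z_{\{v(y),v(y'),v\}}(y,y')$. Here $v$ runs over the tests of $Z(y,y')$ for which $y,y'$ do not agree on $H_{\{v(y),v(y'),v\}}$. Thus $|Z^*(y,y')|=O(\nu^2)$.

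For a set $U$ of $a$ tests, let $\Gamma_U$ be the graph on the labels of $X$ with tests outside $U$. Two labels $y,y'$ are adjacent if they agree on $H_{\{v(y),v(y'),v\}}$ for every $v\in U$. Every label is adjacent to itself. By Lemma 3(b), the common neighbors of two nonadjacent labels use at most $\nu+3$ tests.

We bound six events by union bounds. Recall that $|X|\le rb^{1+\delta}$, that $\nu^{2a+2}\le b^\varepsilon$, and that $j$ given tests in distinct slots all lie in $\pi$ with probability $b^{-j}$.

1. Some $n_2$ present labels of $X$ in distinct slots have linearly independent shares, all equal to zero. The probability is $O((b^\delta/Q)^{n_2})$.
2. Some $a$ present labels $y_1,\dots,y_a\in X$ in distinct slots have share zero, $y_1$ and $y_2$ are inconsistent, and $\pi$ contains $a+1$ tests of $Z^*(y_1,y_2)$ in other slots. By (S1), the probability is $O(b^{a\delta}(\nu^2/b)^{a+1}Q^{-a})$.
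3. There are pairwise inconsistent present labels $y_1,\dots,y_{n_2}\in X$ in distinct slots, and $n_2-1$ further distinct tests of $\pi$, the $j$-th lying in $Z^*(y_j,y_{j+1})$. The probability is $O(b^{\delta n_2}(\nu^2/b)^{n_2-1})$.
4. In some $\Gamma_U$, the common neighbors of two nonadjacent labels use at least $n_1$ tests of $\pi$. The probability is $O(b^{a+4}(\nu/b)^{n_1})$.
5. In some $\Gamma_U$, the common neighbors of some $n_1$ labels use fewer than $s$ tests, at least $n_2$ of which lie in $\pi$. The probability is $O(b^{a+2n_1-\varepsilon n_2})$.
6. All members of some rich set are present and have share zero. By (S1) and Lemma 6, the probability is $O(b^{\delta+2\varepsilon}(bQ)^{-a})$.

Events 1, 3, 4 and 5 have probability $O(b^{-2a})$, and $Q\le b$. Event 2 has probability $O(b^{\delta+\varepsilon}(bQ)^{-a})$, because $(a-1)\delta\le1$. The total is therefore at most $p_0$.

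Assume that $X$ satisfies the block and that none of events 1–5 occurs. We show that event 6 occurs.

**A coherent subset.** In each slot choose a present label of $X$ with share zero. Since event 1 fails, their shares have rank less than $n_2$ as linear forms.

If the chosen set is not coherent, then for some $E$ its members outside $E$ have at least two different restrictions to $H^E$. Delete the members with the least frequent restriction $\theta$. At least half of the set remains. The rank drops, since $\rho(E,\theta)$ no longer occurs. After at most $n_2$ deletions we have a coherent set $Y$ of at least $t$ labels.

**Centers of a pair.** Let $y,y'\in Y$ be inconsistent. They agree on $H^E$ for every $E$ that avoids their slots. Thus no such $E$ contains the slots of all tests in $\pi\cap Z(y,y')$, and $|\pi\cap Z(y,y')|\ge a$.

If $|\pi\cap Z^*(y,y')|\ge a+1$, then $y$, $y'$ and $a-2$ suitably chosen further members of $Y$ give event 2. Hence $\pi\cap Z^*(y,y')=\pi\cap Z(y,y')$ has exactly $a$ elements. We call them the *centers* of the pair.

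Let $v$ be a center, and let $E$ be the slots of the other centers. Then $y,y'$ agree on $H_{\{v(y),v(y'),v\}}$. Otherwise their agreement on $H^E$ would place a further test of $\pi$ in $Z^*(y,y')$.

**Common centers.** We claim that $Y$ contains a clique $Y'$ of size $n_2$ in $\Gamma_U$, for some $U\subseteq\pi$. If $Y$ has $n_2$ pairwise consistent labels, any $a$ other tests of $\pi$ serve as $U$.

Otherwise, by Ramsey's theorem, $Y$ has a pairwise inconsistent subset of any prescribed constant size $t'$. A random subset of it of size $t''$ contains a pair together with a label at one of its centers with probability at most $at'^2(t''/t')^3$. For $t'>at''^3$, we can therefore choose the subset so that this never happens.

Order its labels. For each $j\le a$, color every pair by its $j$-th center. We use the theorem of Erdős and Rado [8]: any coloring of the pairs of a sufficiently large ordered set has a subset of prescribed size on which it is constant, or injective, or an injective function of the smaller element, or an injective function of the larger element.

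Apply this theorem $a$ times to obtain $Y'$ of size $n_2$. In the last three cases, consecutive pairs have distinct colors, which gives event 3. So all pairs in $Y'$ have the same set $U$ of centers, and the claim follows.

**A rich set.** Let $Y''$ be the set of common neighbors in $\Gamma_U$ of $n_1$ labels of $Y'$. It contains $Y'$. It is a clique because event 4 fails, and it uses at least $s$ tests because event 5 fails.

By Lemma 3(d), each $v\in U$ has a label $z_v$ consistent with all of $Y''$. Thus $\{z_v:v\in U\}$ is rich, and its members are present. For each $E$, some member of $Y'$ lies in a slot outside $E$, so $Y'\cup\{z_v:v\in U\}$ is coherent. Its polynomial in (S2) has $n_2\ge a$ roots and hence is zero. Every $z_v$ therefore has share zero, which is event 6. □

**Theorem 3.** *Assume rETH, and suppose that $a\alpha+(1+1/a)(\alpha+\beta)<1$ for some integer $a\ge1$. Then there is a constant $r$ such that JPCIP has no $(m^\alpha,m^\beta)$-approximation algorithm, even with unit costs, 0–1 coefficients and requirement at most $r$.*

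*Proof.* Write $\varphi_a=a\alpha+(1+1/a)(\alpha+\beta)$. Increase $\alpha$ and $\beta$ slightly so that both are positive, and let $a$ be the least minimizer of $\varphi_a$. If $a=1$, apply Theorem 2 with large $r$.

Otherwise put $\delta=a\alpha/(\alpha+\beta)$. The inequality $\varphi_a<\varphi_{a-1}$ says exactly that $\delta<1/(a-1)$. With $p_1=Q^{-a}$ and the value $p_0$ of Lemma 7, the instances of Lemma 4 have
$$m=O\bigl(b^{a\delta+a+1+a\varepsilon}\bigr),\qquad p_1/p_0=b^{a-\delta-3\varepsilon}.$$
Since $a\delta+a+1=a\varphi_a/(\alpha+\beta)$, we have
$$m^\alpha\le b^{\delta\varphi_a+O(\varepsilon)},\qquad m^\beta\le b^{(a-\delta)\varphi_a+O(\varepsilon)}.$$
As $\varphi_a<1$, these are less than $b^\delta$ and $p_1/(12p_0)$ when $\varepsilon$ is small. Lemma 4 completes the proof. □

## 7 Conclusion

Under rETH, we determined the exponents in the trade-off between cost and coverage for JPCIP with blocks of arbitrary constant size. For PCIP itself, the algorithm applies throughout, and the matching lower bound holds when $\beta\le\alpha$ or when the requirement is 2 or 3. It remains open whether the sides $a\ge2$ are hard with one inequality per block, and whether $\theta(r)$ is the optimal budgeted exponent for $r\ge4$.
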